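# Null Steps and Jamming in the Feasible Direction Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cutting plane method of Karmitsa, Tanaka Filho and Herskovits moves inside the epigraph of the objective function and obtains its directions from linear systems. We ask how many null steps it can take between two serious steps, and how they affect the next serious step. We take the free matrix of the method to be the identity, and the weights of the cuts to lie in a fixed positive interval and to stay unchanged during null steps. For a convex function of $n$ variables and an iterate at height $h\le1$ above the graph, the number of null steps is $O(nh^{-1/5}\log(2/h))$. It is $O(n\log(2/h))$ if the deflection of the direction is omitted or measured in a local norm, and without deflection this order is attained. We deduce convergence for convex functions with bounded level sets and a $\theta$-Hölder gradient when $\theta>2/3$, and in one variable when $\theta>1/2$. The last threshold is sharp. The method can also converge to a nonstationary point of a convex piecewise linear function of two variables. Hence its published global convergence theorem does not hold.

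**Keywords:** Nondifferentiable programming, cutting planes, null steps, feasible direction interior point methods, jamming.

## 1 Introduction

We study a method for the problem

$$\begin{cases}\text{minimize} & f(x)\\ \text{such that} & x\in\mathbb R^n,\end{cases}\tag{P}$$

proposed by Karmitsa, Tanaka Filho and Herskovits [7] as an extension of the convex method in [6]. It keeps a point $(x,z)$ with $z>f(x)$ and a bundle of cutting planes. A search direction is computed by the feasible direction interior point algorithm FDIPA [5], and a trial point is placed along it. If the trial point is not in the interior of the epigraph, one more plane joins the bundle. This is a *null step*. Otherwise a *serious step* is taken and the bundle is emptied.

In a proximal bundle method, a quadratic program both limits the number of null steps and guarantees the progress of serious steps. The method of [7] solves no such program, so one may ask how well its linear systems perform these two tasks. Lemma 4.12 of [7] asserts that the null steps are finite in number but gives no bound, and we have found none in later work.

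Each null step adds a positive semidefinite term of rank one to the matrix that defines the direction. This keeps null steps few, but it can also make the direction small far from any stationary point. We quantify both effects under Assumption 2.1 below. Three rules for deflecting the direction into the epigraph are considered. For convex $f$ and height $h=z-f(x)\le1$, the results are as follows.

| Deflection | Null steps in one iteration | Convergence for a $\theta$-Hölder gradient and bounded level sets |
|---|---|---|
| as in [7] | $O(nh^{-1/5}\log(2/h))$ | $\theta>2/3$; for $n=1$, $\theta>1/2$, which is sharp |
| in a local norm | $O(n\log(2/h))$ | $\theta>1/3$ |
| none | $O(n\log(2/h))$, which is attained | not studied |

The constants depend on the parameters of the method and on a local Lipschitz constant. No linear independence of the cuts is assumed.

Theorem 4.16 of [7] states that all accumulation points are stationary when $f$ is locally Lipschitz continuous. We give three counterexamples. The first is convex with a $\frac12$-Hölder derivative. The second is the maximum of six affine functions in the plane. The third is smooth and nonconvex, and there the method fails from an open set of starting points.

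The null step bounds for proximal bundle methods in [4, 8] are free of the dimension but grow like a power of the inverse accuracy. The order $n\log(1/h)$ is familiar from methods that compute a new center after each cut [11], whereas here the iterate stays fixed during null steps. A serious step promises less here than in either class, so the bounds are not directly comparable. Adding violated constraints to an affine scaling system goes back at least to Dantzig and Ye [3], who treat finite linear programs. Convergence to nonoptimal points, or *jamming*, is known for feasible direction methods [13] and for affine scaling [9, 12]. Our determinant potential is the standard one used, for instance, for the second-order perceptron [1].

Section 2 recalls the method and puts its direction in closed form. Section 3 counts the null steps, Section 4 proves convergence, and Section 5 contains the counterexamples.

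## 2 Background

### 2.1 The Method

Let $p=(x,z)$ be the current point, $h=z-f(x)>0$ its *height*, and $e=(0,\dots,0,1)\in\mathbb R^{n+1}$. A point $y_i$ and a subgradient $s_i\in\partial f(y_i)$ define the *cut* $\ell_i(u)=f(y_i)+s_i^T(u-y_i)$. Its *normal* and *slack* are

$$a_i=(s_i,-1),\qquad \sigma_i=z-\ell_i(x).$$

The slack at $p+v$ is then $\sigma_i-a_i^Tv$. Each cut also carries a weight $\lambda_i>0$.

**Algorithm 2.1** ([7]).

*Data:* Parameters $\mu,\nu\in(0,1)$ and $\varrho,t_{max}>0$, a positive definite matrix $S$, and a point with positive height.

*Step 1: (First cut.)* Let the bundle consist of one cut, taken at $y_1=x$.

*Step 2: (Direction.)* Solve the systems

$$Sd_\alpha+\sum_i\pi_ia_i=-e,\qquad \lambda_ia_i^Td_\alpha=\sigma_i\pi_i,$$

$$Sd_\beta+\sum_i\pi_i'a_i=0,\qquad \lambda_i(a_i^Td_\beta+1)=\sigma_i\pi_i',$$

where $i$ runs over the bundle. Set $d=d_\alpha+\rho d_\beta$, with $\rho$ as in Section 2.2.

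*Step 3: (Trial point.)* Let $t$ be the largest number in $(0,t_{max}]$ for which $p+td$ satisfies all cuts of the bundle. Set $(y,w)=p+\mu td$.

*Step 4: (Null step.)* If $w\le f(y)$, add a cut taken at $y$ and go to Step 2.

*Step 5: (Serious step.)* If $f(y)\le f(x)$, replace $p$ by $(y,w)$. Otherwise replace $z$ by $z-\mu h$. Go to Step 1.

The version in [7] backtracks in Step 4 if the new cut has slack less than $h/2$. This never happens for convex $f$, since then $\sigma_i\ge h$. It also stops if $\|d\|\le\varepsilon$ and $t<t_{max}$. We disable this test and denote the successive iterates by $p^k=(x^k,z^k)$.

**Assumption 2.1.** We have $S=I$. The weight of a cut lies in a fixed interval $[\lambda^I,\lambda^S]\subset(0,\infty)$ and does not change until the next serious step.

This assumption is in force throughout. The choice $S=I$ is the one used in the experiments of [7].

### 2.2 The Search Direction

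For a given bundle put

$$M=I+\sum_i\frac{\lambda_i}{\sigma_i}a_ia_i^T,\qquad q=-M^{-1}e,\qquad V=-e^Tq=\|q\|_M^2,$$

where $\|v\|_M^2=v^TMv$.

**Lemma 2.1.** *We have $d_\alpha=q$ and $d_\beta=e+q$. Moreover, $0<V<1$ and*

$$V^2\le\|q\|^2\le V,\qquad \lambda_i(a_i^Tq)^2\le\sigma_iV\quad\text{for every cut of the bundle.}\tag{1}$$

Proof. Eliminating the multipliers gives $Md_\alpha=-e$ and $Md_\beta=-\sum_i\lambda_ia_i/\sigma_i$. Since $a_i^Te=-1$, the last vector is $(M-I)e$. We have $V<1$ because $M\succeq I$ and $Me\ne e$. The inequalities (1) follow from $V=-e^Tq$ and $V=\|q\|^2+\sum_i\lambda_i(a_i^Tq)^2/\sigma_i$. □

We consider the deflection rules

$$\rho=0,\tag{D0}$$

$$\rho=\min\{\varrho\|q\|^2,\ (1-\nu)V/(1-V)\},\tag{D1}$$

$$\rho=\min\{\varrho\|q\|_M^2,\ (1-\nu)V/(1-V)\}.\tag{D2}$$

Rule (D1) is that of [7]. All three give $\rho\le\varrho$, $\|d\|\le1+\varrho$ and $e^Td\le-\nu V$. Put

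$$\delta=\frac{\rho}{1+\rho},\qquad \tau=(1+\rho)t,\qquad T=(1+\varrho)t_{max}.$$

Then $\tau\le T$, and the trial point $p+\mu\tau(q+\delta e)$ lies within distance $T$ of $p$. With $c_0=\min\{\varrho,1-\nu\}/(1+\varrho)$, we obtain from (1)

$$\delta\ge c_0\|q\|^2\ge c_0V^2\ \text{ under (D1)},\qquad \delta\ge c_0V\ \text{ under (D2)}.\tag{2}$$

## 3 Null Steps

In this section $f$ is convex and $p$ is fixed. Let $L$ bound the subgradients of $f$ within distance $T$ of $x$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $L,\mu,\nu,\varrho,t_{max},\lambda^I$ and $\lambda^S$.

By *stage* $l$ we mean the pass through Steps 2 and 3 with $l$ cuts, and we attach the index $l$ to its quantities. Suppose that stages $1,\dots,N$ end in null steps. Let $\underline\sigma\in(0,1]$ be any lower bound for $\sigma_2,\dots,\sigma_{N+1}$, for instance $\min\{h,1\}$.

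The step length rule and the null step test give

$$\tau_l(a_i^Tq_l-\delta_l)\le\sigma_i\qquad(i\le l),\tag{3}$$

$$\mu\tau_l(a_{l+1}^Tq_l-\delta_l)\ge\sigma_{l+1}\qquad(l\le N).\tag{4}$$

In particular, $\sigma_{l+1}\le C\tau_l\le C$. We measure the size of a null step by

$$\kappa_l=\frac{\lambda_{l+1}}{\sigma_{l+1}}\,a_{l+1}^TM_l^{-1}a_{l+1},\qquad\text{and put}\quad D=\prod_{l=1}^N(1+\kappa_l).$$

**Lemma 3.1.** *For $l\le N$ we have $M_l\preceq M_{l+1}\preceq(1+\kappa_l)M_l$ and*

$$a_{l+1}^Tq_{l+1}=\frac{a_{l+1}^Tq_l}{1+\kappa_l},\qquad \kappa_l\ge\frac{\lambda^I(a_{l+1}^Tq_l)^2}{\sigma_{l+1}V_l},\qquad \|q_{l+1}-q_l\|_{M_l}\le\kappa_l\sqrt{V_l}.\tag{5}$$

*Furthermore,*

$$\log D\le(n+1)\log\Bigl(1+\frac{CN}{(n+1)\underline\sigma}\Bigr).\tag{6}$$

Proof. The Sherman–Morrison formula gives

$$q_{l+1}=q_l-\frac{\lambda_{l+1}\,a_{l+1}^Tq_l}{\sigma_{l+1}(1+\kappa_l)}M_l^{-1}a_{l+1}.$$

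Together with the Cauchy–Schwarz inequality in the norm of $M_l$, this yields the matrix inequalities and (5).

The number $D$ is the determinant of $M_1^{-1/2}M_{N+1}M_1^{-1/2}$. Since $M_1\succeq I$, the trace of this matrix is at most $n+1+CN/\underline\sigma$. Now (6) follows from the inequality of arithmetic and geometric means. □

Call a set of consecutive stages in $\{1,\dots,N\}$ a *run* if its values $\kappa_l$ sum to at most one. Starting from stage 1, take a maximal run, possibly empty, then one *closing stage*, then another maximal run, and so on. A run together with its closing stage contributes a factor greater than 2 to $D$. Hence this decomposition has at most $1+\log_2D$ runs.

The next lemma is the main estimate. It compares cuts of nearly equal slack, so that the deflection cancels. Its cube root is reminiscent of the one in reweighted least squares methods for flows [2].

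**Lemma 3.2.** *Let a run begin at stage $l_0$, and put $V=V_{l_0}$. For $\sigma>0$, let $K$ be the number of its stages with $\sigma\le\sigma_{l+1}\le\sigma/\sqrt\mu$. Under (D1),*

$$K\le C\min\{(V/\sigma)^{1/3},\ \sigma/V^3\}.\tag{7}$$

*Consequently, the run has at most $C\underline\sigma^{-1/5}$ stages, and for $0\le\beta\le1/3$*

$$\sum_{l\text{ in the run}}\sigma_{l+1}^{-\beta}\le CV^{-(1+5\beta)/2}.\tag{8}$$

Proof. Put $M=M_{l_0}$. Throughout the run we have $M\preceq M_l\preceq3M$, and therefore $V/3\le V_l\le V$.

Assume $K\ge1$. At least $K/2$ of the counted stages have $\kappa_l\le2/K$. Denote them by $l_1<\dots<l_J$, and put $b_j=a_{l_j+1}$ and $A_j=b_j^Tq_{l_j}$. The definition of $\kappa_l$ gives

$$b_j^TM^{-1}b_j\le C\sigma/K.$$

At stage $l=l_{j+1}$, apply (4) to the new cut and (3) to the cut with normal $b_j$. We obtain

$$A_{j+1}\ge\delta_l+\frac{\sigma}{\mu\tau_l},\qquad b_j^Tq_l\le\delta_l+\frac{\sigma}{\sqrt\mu\,\tau_l}.$$

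Since $\tau_l\le T$, it follows that

$$A_{j+1}\ge A_j-b_j^T(q_{l_j}-q_{l_{j+1}})+c\sigma.$$

Also $A_1\ge c\sigma$ by (4). Summing over $j$ and using (5), we find

$$cJ\sigma\le A_J+\sum_{j<J}b_j^T(q_{l_j}-q_{l_{j+1}})\le\sqrt{\frac{C\sigma}{K}}\Bigl(\|q_{l_J}\|_M+\sum_{l\text{ in the run}}\|q_{l+1}-q_l\|_M\Bigr)\le2\sqrt{\frac{C\sigma V}{K}}.$$

As $J\ge K/2$, this is the first bound in (7).

By (2) and (4) we have $a_{l+1}^Tq_l\ge\delta_l\ge cV^2$. Thus (5) gives $\kappa_l\ge cV^3/\sigma$ at each counted stage, which proves the second bound.

The geometric mean of the two bounds with weights $9/10$ and $1/10$ is $C\sigma^{-1/5}$. Summing this over the values $\sigma=\mu^{j/2}\ge\sqrt\mu\,\underline\sigma$, $j\in\mathbb Z$, bounds the length of the run.

For (8), multiply (7) by $\sigma^{-\beta}$ and sum in the same way. The two bounds coincide at $\sigma=V^{5/2}$, where they equal $V^{-1/2}$. On both sides of this value the terms decrease geometrically. □

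In one variable, convexity alone limits the count. The argument resembles Radzik's analysis of Newton's method [10].

**Lemma 3.3.** *If $n=1$, then $N\le C\log(2/\underline\sigma)$ under each of the three rules.*

Proof. Let $i<j$. The trial point that produced cut $j$ leaves cut $i$ a slack of at least $(1-\mu)\sigma_i$. Hence

$$(s_j-s_i)(y_j-y_i)\ge f(y_j)-\ell_i(y_j)\ge(1-\mu)\sigma_i.\tag{9}$$

Put $u_j=|y_j-x|$. Taking $i=1$ gives $(1-\mu)h\le2Lu_j$. Also $\sigma_j-h\le2Lu_j$. Therefore $c\underline\sigma^2\le\sigma_ju_j\le C$ for $j\ge2$.

Now take two cuts $i,j\ge2$, in either order of time, whose points lie on the same side of $x$ with $u_i<u_j$. Since $\ell_j(y_i)\le\ell_i(y_i)$, we have $\sigma_j-\sigma_i\ge|s_j-s_i|u_i$. With (9) this gives

$$(\sigma_j/\sigma_i-1)(u_j/u_i-1)\ge1-\mu,$$

so $\sigma_ju_j\ge(2-\mu)\sigma_iu_i$. The points $y_j$ are distinct by (9). Hence each side of $x$ contains at most $C\log(2/\underline\sigma)$ of them. □

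**Theorem 3.4.** *Let $f$ be convex. The number of consecutive null steps satisfies*

$$N\le Cn\,\underline\sigma^{-1/5}\log(2/\underline\sigma)\ \text{ under (D1)},\qquad N\le Cn\log(2/\underline\sigma)\ \text{ under (D0) and (D2)}.$$

*In particular, these bounds hold with $\underline\sigma=\min\{h,1\}$, and every iteration ends in a serious step.*

Proof. Under (D1), Lemma 3.2 gives $N\le C\underline\sigma^{-1/5}(1+\log D)$.

Under (D2), inequalities (2) and (4) show that $a_{l+1}^Tq_l$ is at least $c_0V_l$ and at least $\sigma_{l+1}/T$. By (5), $\kappa_l\ge\lambda^Ic_0/T$. Hence $N\le C\log D$.

Under (D0), the newest cut limits the next step length. By (3), (5) and (4),

$$\tau_{l+1}\le\frac{\sigma_{l+1}}{a_{l+1}^Tq_{l+1}}=\frac{(1+\kappa_l)\sigma_{l+1}}{a_{l+1}^Tq_l}\le\mu(1+\kappa_l)\tau_l.$$

Thus $c\underline\sigma\le\tau_N\le\mu^{N-1}DT$, and $N\le C\log(2/\underline\sigma)+C\log D$.

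Put $X=N/(n+1)$. In all cases (6) yields $X\le B\log((2+X)/\underline\sigma)$, where $B=C\underline\sigma^{-1/5}$ under (D1) and $B=C$ otherwise. We may take $B\ge1$. Since $\log(2+X)\le\log(2B)+(2+X)/(2B)$, we conclude that $X\le2+2B\log(2B/\underline\sigma)$. □

Under (D0), the product of the dimension and the logarithm does occur.

**Proposition 3.5.** *Use (D0) and unit weights, and let*

$$f(x)=-\frac1{\sqrt n}\sum_{i=1}^nx_i+\max_i\,(\max\{x_i,0\})^{3/2}.$$

*Take as subgradient the gradient of an active piece. If $h$ is small enough, depending on $n$ and the parameters, then at least $cn\log(1/h)$ null steps occur at $p=(0,h)$. Neither $c$ nor $L$ depends on $n$.*

Proof. Suppose that the largest coordinate of $y$ is the $i$th one and equals $r>0$. The slope of the resulting cut exceeds $s_1$ by $\Delta=\frac32r^{1/2}$ in coordinate $i$, and its slack is $\sigma=h+\frac12r^{3/2}$. Put

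$$m_i=1+\sum\Delta^2/\sigma,\qquad m_-=\min_im_i,\qquad m_+=\max\{\sqrt n,m_1,\dots,m_n\},$$

where the sum runs over the stored cuts of coordinate $i$. We show by induction that, while $m_+\le h^{-1/7}$, each stage ends in a null step with $r\ge c_1/(m_+m_-)$. Here $c_1$ depends only on $\mu$ and $t_{max}$.

By the hypothesis, every stored cut of coordinate $i$ has $h\le\frac12r^{3/2}$ when $h$ is small. Then $m_i\ge\Delta^2/\sigma\ge\frac94r^{-1/2}$, so $r\ge m_i^{-2}$ and $\Delta\ge1/m_i$.

Write $q=(u,-V)$ and $\xi=a_1^Tq$. By (1), $|\xi|\le\sqrt h$. The first system of Step 2 gives $\sum_j\pi_j=1-V$ and

$$m_iu_i=\gamma-\xi\sum\Delta/\sigma,\qquad \gamma=(1-V)/\sqrt n.$$

Here $\gamma\ge1/(3\sqrt n)$, because $V\le V_1=1-1/(2+h)$. Also $|\xi|\sum\Delta/\sigma\le\sqrt h\,m_i^2\le h^{3/14}$. For small $h$ we therefore have $\gamma/2\le m_iu_i\le2\gamma$ and $|\xi|\le\Delta u_i$.

Every cut $j\ge2$ of coordinate $i$ thus satisfies $0\le a_j^Tq\le2\Delta u_i$. It permits all steps up to $r/(6u_i)\ge1/(12\gamma m_i)$. Moreover $\pi_1\le1$, so the first cut permits all steps up to 1. Hence $\gamma t\ge c/m_+$.

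It follows that the largest coordinate of the new point $y=\mu tu$ is some $r\ge c_1/(m_+m_-)$, and its index satisfies $m_i\le4m_-$. The trial point lies at most $h+t_{max}\sqrt h<r^{3/2}$ above the first cut. So the step is null, and the induction is complete.

The new cut adds at most $\frac92r^{-1/2}$ to $m_i$. The updated value is therefore at most $C_1\sqrt{m_+m_-}$ for a constant $C_1>1$. This preserves the inequality $m_+\le\max\{\sqrt n,C_1^2m_-\}$, and it multiplies $\prod_i\max\{m_i,\sqrt n\}$ by at most $C_1^2$. After $N$ such steps we thus have $m_+\le\sqrt n\,C_1^{2+2N/n}$. The null steps continue at least until $m_+>h^{-1/7}$, which proves the claim. □

## 4 Convergence Analysis

We now show that for sufficiently smooth convex functions the null steps cannot shrink the direction too much.

**Assumption 4.1.** The function $f$ is convex and differentiable with bounded level sets. Its gradient is Hölder continuous with exponent $\theta\in(0,1]$ on bounded sets.

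**Assumption 4.2.** One of the following holds:

(a) rule (D1) is used and $\theta>2/3$;

(b) rule (D1) is used, $n=1$ and $\theta>1/2$;

(c) rule (D2) is used and $\theta>1/3$.

The values $f(x^k)$ do not increase, so all iterates $x^k$ and trial points $y$ lie in one bounded set. In this section the constants may also depend on $n$, $f$, the starting point and the number $\gamma$ below. They do not depend on the iteration or on its height.

**Lemma 4.1.** *Let Assumptions 4.1 and 4.2 hold, and let $\gamma>0$. In every iteration with $\|\nabla f(x)\|\ge\gamma$, the last stage has $V\ge c$.*

Proof. Let the iteration have $N$ null steps. Then $V=V_{N+1}\le V_l$ for all $l\le N$. Put $\Delta_i=\|s_i-s_1\|$.

The function $f-\ell_i$ is nonnegative, its value at $x$ is at most $\sigma_i$, and its gradient there has norm $\Delta_i$. Moving a distance $r\le1$ against this gradient gives $0\le\sigma_i-r\Delta_i+Cr^{1+\theta}$. With $r$ a small constant multiple of $\Delta_i^{1/\theta}$, we obtain

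$$\Delta_i^{1+1/\theta}\le C\sigma_i.\tag{10}$$

Let $u=(s_1,\|s_1\|^2)$. Then $|a_i^Tu|\le L\Delta_i$, and $\gamma^4\le(e^Tu)^2\le V\,u^TM_{N+1}u$. By (10),

$$\frac1V\le C\Bigl(1+\sum_{l=1}^N\sigma_{l+1}^{-\beta}\Bigr),\qquad \beta=\frac{1-\theta}{1+\theta}.\tag{11}$$

Next we bound the slacks from below in terms of $V$. Let $l\le N$, and recall that $a_{l+1}^Tq_l\ge\delta_l$. If $a_1^Tq_l\ge\delta_l/2$, then (1) gives $\sigma_{l+1}\ge h\ge c\delta_l^2/V_l$. Otherwise $\Delta_{l+1}\ge\delta_l/(2\|q_l\|)$. Combining these alternatives with (1), (2) and (10), we see that we may take

$$\underline\sigma=cV^3\ \text{ in cases (a) and (b)},\qquad \underline\sigma=cV^{(1+\theta)/(2\theta)}\ \text{ in case (c)}.$$

In case (a), Theorem 3.4 and (6) show that there are at most $C\log(2/V)$ runs. By (8), each contributes at most $CV^{-(1+5\beta)/2}$ to the sum in (11). Each closing stage contributes at most $CV^{-3\beta}$. Both exponents are less than one in absolute value, since $\beta<1/5$.

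In case (b), Lemma 3.3 gives $N\le C\log(2/V)$. Each term is at most $CV^{-3\beta}$, and $3\beta<1$.

In case (c), Theorem 3.4 gives $N\le C\log(2/V)$. Each term is at most $CV^{-(1-\theta)/(2\theta)}$, and $(1-\theta)/(2\theta)<1$.

Thus (11) always gives $1/V\le CV^{-\omega}\log(2/V)$ with some $\omega<1$. Hence $V\ge c$. □

**Theorem 4.2.** *Under Assumptions 2.1, 4.1 and 4.2, we have $f(x^k)\to\min f$ from every starting point, and every accumulation point of $\{x^k\}$ solves (P).*

Proof. Suppose that $\lim f(x^k)>\min f$. By compactness, $\|\nabla f(x^k)\|\ge\gamma>0$ for all $k$. By Lemma 4.1, the last stage of each iteration has $V\ge c$.

If $t<t_{max}$ at this stage, then (3) is an equality for some cut $i$, and so $a_i^Tq>\delta$. By (1) and (2),

$$\tau\ge\frac{\sigma_i}{a_i^Tq}\ge\frac{\lambda^Ia_i^Tq}{V}\ge\frac{\lambda^I\delta}{V}\ge cV.$$

Hence $t\ge c$ in all cases, and the last trial point satisfies $f(y)<w\le z-\mu\nu tV\le z-c$.

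If this point is accepted, $z$ decreases by at least $c$. If not, then $f(x)<f(y)<z-c$, so $h>c$ and $z$ decreases by at least $\mu c$. This contradicts $z^k>\min f$. □

## 5 Counterexamples

In this section we use rule (D1) and unit weights, so the method is an instance of Algorithm 3.1 in [7]. All three functions have compact level sets. In every bundle that occurs, the cuts active at any one point of the epigraph have linearly independent normals. Thus Assumptions 4.1–4.4 of [7] hold, the last one being read for each bundle.

### 5.1 A Differentiable Convex Function

The following result shows that the threshold in case (b) is exact.

**Theorem 5.1.** *For all values of $\mu,\nu,\varrho$ and $t_{max}$, there exist a convex function $f:\mathbb R\to\mathbb R$ with bounded level sets and a $\frac12$-Hölder derivative, and a starting point, such that $x^k\to x^*$ with $f'(x^*)>1/2$.*

Proof. We number the iterations from zero. For a small $\epsilon>0$ put

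$$b_k=\epsilon^{2k+2},\qquad\Delta_k=2\epsilon^k,\qquad\mu_0=\mu\min\{1,t_{max}/2\},\qquad\mu_k=\mu\quad(k\ge1).$$

The symbols $o$, $O$ and $\asymp$ refer to $\epsilon\to0$ and are uniform in all indices.

*The construction.* We define points $p^k$, heights $h_k$ and lines $R_k,Q_k$, starting from $p^0=(0,0)$.

- The line $R_k$ passes through $(x^k,z^k-h_k)$, and its slope is denoted by $s_k$. We set $s_0=1$. For $k\ge1$, the line $R_k$ meets $R_{k-1}$ at the abscissa $(x^{k-1}+x^k)/2$.
- The line $Q_k$ has slope $s_k-\Delta_k$ and meets $R_k$ at the abscissa $x^k-b_k$.
- The point $p^{k+1}$ is the trial point computed at $p^k$ from the bundle $R_k,Q_0,\dots,Q_k$.

We maintain the inequalities

$$|x^j-x^{j+1}-\mu_jb_j|<\epsilon b_j,\qquad 0<s_j-s_{j+1}<\epsilon^{j+1}.\tag{12}$$

Iteration $k$ is computed below in the limit $h_k\to0$. It involves finitely many strict inequalities, and afterwards we fix $h_k\in(0,b_k)$ so small that they persist.

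*One iteration.* Assume (12) for $j<k$. For $j\le k$, let $\Delta_j'$ be the slope of $R_k-Q_j$, and let $x^k-B_j$ be its zero. Then $\Delta_k'=\Delta_k$ and $B_k=b_k$. For $j<k$ we have $s_j-s_k\le\epsilon\Delta_j$ and $x^j-x^k=(\mu_j+o(1))b_j$. Also

$$0\le R_k(x^k)-R_j(x^k)\le(s_j-s_k)(x^j-x^k).$$

Consequently,

$$\Delta_j'=(1+o(1))\Delta_j,\qquad B_j=(1-\mu_j+o(1))b_j\qquad(j<k).$$

Consider the bundle $R_k,Q_0,\dots,Q_j$, where $-1\le j\le k$. The vector $q$ minimizes $e^Tq+\frac12q^TMq$. As $h_k\to0$, the first cut forces $q$ to be parallel to $R_k$, and we obtain

$$q=-\eta\,(1,s_k),\qquad \eta=\frac{s_k}{1+s_k^2+\sum_{i=0}^j\Delta_i'/B_i}.$$

At the abscissa $x^k-r$, the search ray lies $\phi r$ above $R_k$, where $\phi=\delta/\eta\asymp\eta$. In particular, $R_k$ does not limit the step.

If $j=-1$, then $\eta=\frac12+o(1)$ and $t=t_{max}$, so $x^k-y\asymp1$. The line $Q_0$ has slope $-1$ and passes within $O(\epsilon^2)$ of $p^k$. Hence $w<z^k<Q_0(y)$.

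If $j\ge0$, then $\eta\asymp\epsilon^{j+2}$. The first cut met by the ray is $Q_j$, at

$$r=B_j/(1-\phi/\Delta_j')=(1+O(\epsilon^2))B_j.$$

The bound $t\le t_{max}$ means $r\le(1+\rho)t_{max}\eta$. It is inactive for $j\ge1$, and for $j=0$ it reads $r\le(t_{max}/2+o(1))B_0$. Therefore

$$x^k-y=(\mu_j+o(1))B_j.\tag{13}$$

For $0\le j<k$ it follows that $w-R_k(y)=O(\epsilon^{j+2}b_j)$, whereas $Q_{j+1}(y)-R_k(y)\asymp\epsilon^{j+1}b_j$. So the trial point lies below $Q_{j+1}$.

For $j=k$, the term $o(1)$ in (13) is $O(\epsilon^2)$. Moreover, $s_k-s_{k+1}$ tends to $2\phi\asymp\epsilon^{k+2}$ as $h_k,h_{k+1}\to0$. This proves (12) for $j=k$.

*The function.* Let $x^*=\lim x^k$ and $s^*=\lim s_k>1/2$. Then $x^j=x^*+(\mu_j+o(1))b_j$. The lines $R_j$ and $R_{j+1}$ cross at $x^*+(\mu_j/2+o(1))b_j$. The lines $Q_j$ and $Q_{j+1}$ cross at $x^*-(1-\mu_j+o(1))b_j$.

The slopes of the $R_j$ decrease to $s^*$, and those of the $Q_j$ increase to $s^*$. Both $R_j(x^*)$ and $Q_j(x^*)$ tend to $\lim z^k$. Hence the lines $Q_j$ to the left of $x^*$ and $R_j$ to its right, joined at these crossings, form a convex function. Its extreme slopes are $-1$ and $1$.

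By (13), the trial points with $0\le j<k$ have

$$y=x^*-(\mu_j(1-\mu_j)+o(1))b_j.$$

They lie in the piece belonging to $Q_{j+1}$. Those with $j=-1$ lie in the piece of $Q_0$, and $x^k$ lies in the piece of $R_k$.

For a small constant $c$, the intervals of radius $cb_j$ around the two crossings of index $j$ are therefore pairwise disjoint and contain none of these points. On each such interval, replace the jump of the derivative by linear interpolation. This leaves the function unchanged outside the intervals. The resulting convex function $f$ satisfies

$$|f'(u)-f'(v)|\le C\sum_{j\ge0}\epsilon^j\min\{1,|u-v|/b_j\}\le C_\epsilon|u-v|^{1/2}.$$

On this function, iteration $k$ starts with $R_k$ and adds $Q_0,\dots,Q_k$ by null steps. It then accepts $p^{k+1}$, because $h_{k+1}>0$ and $f(x^{k+1})<f(x^k)$. Finally, $f'(x^*)=s^*>1/2$. □

In this example the step lengths at serious steps are of order $\epsilon^k$. So the uniform lower bound asserted in Lemma 4.9 of [7] fails.

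### 5.2 A Piecewise Linear Convex Function

In the remaining examples we take $\varrho=1$, $\nu=0.1$, $\mu=0.75$ and $t_{max}=1$. These values are among those used in the experiments of [7].

**Theorem 5.2.** *Let*

$$f(x_1,x_2)=\max\{x_1,\ 3x_1+2|x_2|,\ 4x_1+|x_2|,\ -x_1-10\}.$$

*There are starting points from which $x^k\to0$, although $f(0)=0$ and $\min f=-5$.*

Proof. Let $v=(46,21,215)$. Consider the set $U$ of points $p=r(v+\xi)$ with $0<r\le r_0$ and $\|\xi\|\le\xi_0$, where $r_0$ and $\xi_0$ are small. The last piece of $f$ is inactive at all points visited below. The slacks of the other pieces at $v$ are as follows.

| Slope | $(4,1)$ | $(4,-1)$ | $(3,2)$ | $(3,-2)$ | $(1,0)$ |
|---|---|---|---|---|---|
| Slack | 10 | 52 | 35 | 119 | 169 |

Hence the first cut at $p\in U$ has slope $(4,1)$.

All these slacks at $p$ are $O(r)$. By (1), as $r\to0$ the vector $q$ tends to the projection of $-e$ onto the orthogonal complement of the stored normals. If this projection is nonzero, then $a_i^Td<0$ for all stored cuts and small $r$, so $t=1$.

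At stage 1 we have $q\to-(4,1,17)/18$ and $d\to-(140,35,289)/324$. At the trial point only the piece $x_1$ is active. Since $-289<-140$, a null step adds the slope $(1,0)$.

At stage 2 we have $q\to(-1,3,-1)/11$. The limit of $y$ is a positive multiple of $(-1,3)$. There only the piece $3x_1+2x_2$ is active, and $f(y)>0>w$. A null step adds the slope $(3,2)$.

At stage 3 the three normals form a basis, and

$$-e=-\tfrac12a_1+\tfrac54a_2+\tfrac14a_3.$$

From $q+\sum\pi_ia_i=-e$ and $a_i^Tq=\sigma_i\pi_i$, we get $q=O(r)$ and $\pi=(-\frac12,\frac54,\frac14)+O(r)$. Hence $\rho=O(r^2)$ and $t=\frac45+O(r)$. The trial point is $Pp+O(r^2)$, where $P$ is the linear map that multiplies the three slacks by $\frac{13}{10}$, $\frac14$ and $\frac{17}{20}$.

Let $J$ be the reflection $x_2\mapsto-x_2$. The table shows that $Pv=\frac14Jv$. This point has positive height, and the value of $f$ there is $205/4<205$, if we disregard the inactive last piece. So the trial point is accepted for all $p\in U$.

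The method commutes with $J$. It therefore suffices to find an orbit in $U$, tending to zero, of one iteration followed by $J$. This map has the form

$$p\mapsto Hp+E(p),\qquad H=JP,$$

where $E$ is continuous on $U$ and $\|E(p)\|\le C\|p\|^2$.

The map $H$ multiplies $\sigma_2$ by $\frac14$. On the plane $\sigma_2=0$, in the coordinates $(\sigma_1,\sigma_3)$, its matrix is

$$\begin{bmatrix}2&-3/2\\2&-2\end{bmatrix}\begin{bmatrix}13/10&0\\0&17/20\end{bmatrix},$$

with eigenvalues $(9\pm\sqrt{523})/20$. Both exceed $\frac14$ in absolute value, so $\|H^{-k}\|\le C4^k$.

The sequences $(\zeta_k)_{k\ge0}$ with $\|\zeta_k\|\le\xi_0r16^{-k}$ form a compact convex subset of $\ell^\infty$. For such a sequence, $p_k=r4^{-k}v+\zeta_k$ lies in $U$. Define

$$\zeta_k'=-\sum_{j\ge k}H^{k-1-j}E(p_j).$$

Then $\|\zeta_k'\|\le Cr^216^{-k}$. For small $r$, the map $\zeta\mapsto\zeta'$ thus sends the set continuously into itself, and Schauder's theorem gives a fixed point. It satisfies $\zeta_{k+1}=H\zeta_k+E(p_k)$. Since $Hv=v/4$, the sequence $(p_k)$ is the required orbit. □

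Here the first multiplier tends to $-\frac12$, contrary to Lemma 4.15 of [7]. Also $t\to\frac45<t_{max}$ and $d\to0$ at the serious steps. So, for every tolerance $\varepsilon>0$, the original stopping test accepts a point whose value exceeds the minimum by more than 5.

### 5.3 A Smooth Nonconvex Function

Without convexity, no degree of smoothness is sufficient.

**Proposition 5.3.** *Let $f\in C^\infty(\mathbb R)$ satisfy $f(x)=x$ for $x\ge-1/20$ and $f(x)=-x$ for $x\le-1/10$. If $0<x^1<z^1<1/10$, then $x^k$ converges to a point where $f'=1$.*

Proof. Suppose that $0<x<z<1/10$. The first cut has $a_1=(1,-1)$, and $q=-e-a_1/(2+\sigma_1)$. Thus

$$a_1^Td=\frac{\sigma_1-2\rho}{2+\sigma_1}<\sigma_1,\tag{14}$$

so $t=1$ and $y<-1/4$. As $f(y)>1/4>w$, a null step adds the cut with $a_2=(-1,-1)$. Its slack $\sigma_2=z+x$ exceeds $h$, so no backtracking occurs.

The two normals are orthogonal. Hence at stage 2 formula (14) holds for both cuts, and again $t=1$. The slacks at the trial point are $\psi(\sigma_1)$ and $\psi(\sigma_2)$, where

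$$\psi(\sigma)=\sigma-\frac34\cdot\frac{\sigma-2\rho}{2+\sigma}.$$

Since $0\le\rho\le1$, we have $\psi>0$ and $0<\psi'<1$ on $(0,\infty)$. Therefore $y=(\psi(\sigma_2)-\psi(\sigma_1))/2$ lies in $(0,x)$, and $y<w<z$. The trial point is accepted and the argument repeats. So $x^k$ decreases to a point of $[0,1/10)$. □

## 6 Conclusions

Under Assumption 2.1, the linear systems of FDIPA control the null steps on every convex function. The count is linear in the dimension. It is also logarithmic in the inverse height once the deflection is omitted or measured in the local norm.

The same systems do not guarantee the progress of serious steps. The original method converges on convex functions with bounded level sets and a sufficiently regular gradient. It can jam on differentiable convex, piecewise linear convex and smooth nonconvex functions.

Several questions are left open. We do not know whether the exponent $1/5$ in Theorem 3.4 is optimal, or whether the original method converges for $1/2<\theta\le2/3$ when $n\ge2$. We make no convergence claim for rule (D2) on nonsmooth functions. Finally, our two convex counterexamples use special starting points, so they do not exclude convergence on convex functions from almost every starting point.
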